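# Offline Reinforcement Learning From One Sample Path: Optimal Sample Complexity for Scale-Sensitive Classes With an Additive Cost of Mixing

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Regatti and Gupta showed that a min-max estimator finds an $\epsilon$-optimal policy from $\tilde O(C^2H^{12}d/\epsilon^4)$ independent transitions, where $C$ is the concentrability coefficient, $H$ the effective horizon and $d$ a pseudo-dimension. We weaken $d$ to a fat-shattering dimension at one scale of order $\epsilon/H$, and we allow the data to be one sample path of an unknown policy with mixing time $\tau$. A trimmed min-max estimator then needs
$$\tilde O\left(\frac{C\min\{C,H\}H^3d}{\epsilon^2}+\frac{CH\tau d}{\epsilon}\right)$$
transitions. This is optimal in every parameter, up to logarithms, for independent data (where the second term is absent) and for paths with $\tau\ge H$. The original estimator can require $\Omega(\tau/\epsilon^2)$ transitions.

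**INDEX TERMS** Dependent data, minimax lower bounds, reinforcement learning, statistical learning.

## I. INTRODUCTION

Offline reinforcement learning (ORL) computes a policy from a log of past operation. It is useful when experiments are unsafe and no reliable simulator exists. The log often comes from a single system run by an undocumented controller, so its entries are dependent and its action probabilities are unknown.

Antos, Szepesvári and Munos [2] introduced the min-max form of Bellman residual minimization. They obtained an $\epsilon^{-4}$ rate from one mixing path of a known policy. For independent data and finite classes, Chen and Jiang [3] proved an $\epsilon^{-2}$ rate. Xie and Jiang [4] sharpened it to $CH^4d/\epsilon^2$, with $d$ the log-cardinality, and Duan, Jin and Li [5] treated infinite classes through local Rademacher complexity. Xi and Xie [6] recently showed that $H^4$ is necessary for arbitrary data distributions, even when $C\le6$. Regatti and Gupta [1], whose Theorem 1 we improve, allow state-dependent action sets and an unknown behavior policy. They assume finite pseudo-dimension and independent draws from the stationary distribution. They leave open sharp rates, single-path data and discounted concentrability.

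The usual blocking argument for dependent data multiplies the sample size by the mixing time. Known ways around this use extra structure: tabular models [7], kernel policy evaluation [8], or a comparison between norms on the class [9], [10]. The analysis of adaptive data in [11] uses fresh batches with a density floor, and sup-norm covers for its fast rates. We need none of these. Our contributions are as follows.

1. We determine the cost of dependence for general classes. It is the additive term $CH\tau d/\epsilon$, and the estimator of [1] does not attain it.
2. We show that capacity matters at one scale only, which does not depend on $C$. This covers classes of infinite pseudo-dimension.
3. We determine the leading term for stationary data. It improves on [4] by a factor $H/C$ when $C<H$.

The upper bound holds under discounted concentrability, so it addresses all three questions of [1].

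Several ingredients are borrowed. Selecting from an empirical net goes back to [12]; see also [13]. Testing only where two functions disagree is the idea of disagreement-based regression [14]. Robust min-max objectives built from blocks or trimmed means appear in [15], [16]. Our variance bound adapts the total-variance argument of [17], of which [6] gives a residual-dependent form. Lemma 2 is a last-exit argument, related in purpose to the change of trajectory measure in [18]. The lower bounds adapt the hidden exit rates of [6] and the slow chains of [19].

### A. EXAMPLES OF SLOWLY MIXING LOGS

In energy storage, the feasible discharge depends on the charge, while supply follows weather patterns lasting many control intervals. In building control, the feasible set points depend on the temperature, while use of the building changes by season. Each installation provides one record, and its mixing time can far exceed the planning horizon.

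### B. NOTATION

We write $u_+=\max\{u,0\}$, $\|\cdot\|_{2,\mu}$ for the $L^2(\mu)$ norm, and TV for total variation distance. For a set $I$ of data indices, $\sum_IF$ is the sum of $F$ over the corresponding tuples. The symbol $\tilde O$ hides polylogarithmic factors.

## II. PROBLEM FORMULATION

Consider an MDP $(\mathcal S,\mathcal A,R,P,\gamma)$ with initial law $\eta$ and feasible action sets $\Gamma(s)$. Let $\mathcal B$ be the set of feasible pairs $x=(s,a)$. Rewards are scaled to lie in $[0,1]$, so values lie in $[0,H]$ with $H=1/(1-\gamma)$. Put
$$V_f(s)=\max_{a\in\Gamma(s)}f(s,a),\qquad \mathcal Tf=R+\gamma PV_f,$$
and let $\pi_f$ be greedy for $f$. The expected discounted return of $\pi$ from $\eta$ is $v^\pi$, and the optimal return is $v^*$.

*Assumption 1:* As in [1], $\mathcal B$ is a compact Euclidean set, $R$ is continuous, $\Gamma$ is upper hemicontinuous and $P$ is weakly continuous.

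We use this only for measurability and for the existence of greedy policies and a deterministic optimal policy $\pi^*$ [20].

### A. DATA COLLECTION POLICY AND ORL PROBLEM

An unknown stationary policy $\pi_b$ has state kernel $P_b$ and stationary state-action law $\mu$, with state marginal $\mu_S$. The data are $n$ tuples $(x_i,r_i,s_i')$ with $r_i=R(x_i)$ and $s_i'\sim P(x_i)$. We treat two models.

- *Independent model* (that of [1]): the tuples are i.i.d. with $x_i\sim\mu$.
- *Path model:* $s_1$ has any law, $a_i\sim\pi_b(\cdot|s_i)$, and $s_{i+1}=s_i'$.

The learner has classes $\mathcal F,\mathcal G$ of continuous functions $\mathcal B\to[0,H]$, with approximation errors
$$\epsilon_{\mathcal F}=\inf_{f\in\mathcal F}\|f-\mathcal Tf\|_{2,\mu}^2,\qquad \epsilon_{\mathcal F,\mathcal G}=\sup_{f\in\mathcal F}\inf_{g\in\mathcal G}\|g-\mathcal Tf\|_{2,\mu}^2 .$$
Passing to sup-norm dense subsets, we take both classes countable.

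### B. KEY DIFFICULTIES AND SOLUTION APPROACH

With $\mathcal L_D(g,f)=\frac1n\sum_i(g(x_i)-r_i-\gamma V_f(s_i'))^2$, the estimator of [1] is
$$\arg\min_{f\in\mathcal F}\ \sup_{g\in\mathcal G}\ \big[\mathcal L_D(f,f)-\mathcal L_D(g,f)\big].\tag{1}$$

On a path, a class of constant dimension can fit the noise exactly for $\tau$ consecutive steps. The gain can hide an error of size $\sqrt{\tau/n}$ everywhere else. We therefore split the data into blocks and discard the blocks with extreme scores.

A second difficulty is that the squared loss reacts to differences between functions that are too small to affect the policy. We therefore test a candidate only where it differs appreciably from the critic.

**TABLE 1.** Samples for an $\epsilon$-optimal policy with zero approximation error, up to logarithms.

| Work | Capacity $d$ | Data | Sample complexity |
|---|---|---|---|
| [2] | VC-type | path, known $\pi_b$ | $\epsilon^{-4}$ rate |
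| [1] | pseudo-dimension | i.i.d., stationary $\mu$ | $C^2H^{12}d/\epsilon^4$ |
| [4] | log-cardinality | i.i.d., any $\mu$ | $CH^4d/\epsilon^2$ |
| This paper | fat-shattering | i.i.d., stationary $\mu$ | $C\min\{C,H\}H^3d/\epsilon^2$ |
| This paper | fat-shattering | path, unknown $\pi_b$ | the same plus $CH\tau d/\epsilon$ |

### C. PRELIMINARIES

Fix $\epsilon\in(0,H]$, $\delta\in(0,1/2]$ and $n\ge2$. Put $t_0=\epsilon/H$ and $h=\lceil H\rceil$. The constant $C\ge1$ is that of Assumption 2 below.

*Definition 1 (Capacity at one scale):* On a finite set of transitions $(x,s')$, the distance between $g,g'\in\mathcal G$ is the largest value of $|g(x)-g'(x)|$. The distance between $f,f'\in\mathcal F$ is the largest value of
$$\max\{|f(x)-f'(x)|,\ \gamma|V_f(s')-V_{f'}(s')|\}.$$
Let $N$ be such that, on any set of at most $n$ transitions, each class splits into at most $N$ cells of diameter at most $t_0$.

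*Definition 2 (Blocks and nets):* Set
$$k_0=\lceil6\log(nN/\delta)\rceil,\quad k=8k_0,\quad M=2\lceil2Ck/t_0\rceil,\quad b=h\Big\lfloor\frac{n}{2Mh}\Big\rfloor,\quad m=Mb.$$
Cut the first $2m$ tuples into $2M$ consecutive blocks of length $b$. Blocks $1,\dots,M$ are *reference blocks* and the others are *test blocks*. Let $\bar{\mathcal F}\subset\mathcal F$ and $\bar{\mathcal G}\subset\mathcal G$ be maximal sets whose members are more than $t_0$ apart on the reference data. Each is a $t_0$-net on those data and has at most $N$ members.

For a function $F$ of a tuple, form its $M$ sums over the test blocks. Delete the $k$ largest and the $k$ smallest, and let $\operatorname{Trim}(F)$ be the total of the rest.

*Definition 3 (Trimmed min-max estimator):* A *level* is a number $t=2^it_0\le1$ with $i\ge0$ an integer. For each level put $B_t=mt/C$ and
$$w^t_{f,g}=\operatorname{sign}(f-g)\,\mathbf 1\{|f-g|>20t\},$$
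$$\ell^t_{f,g}(x,r,s')=w^t_{f,g}(x)\big(f(x)-r-\gamma V_f(s')\big)-12t\,|w^t_{f,g}(x)|.$$
Say that $f$ *passes* level $t$ if $\max_{g\in\bar{\mathcal G}}\operatorname{Trim}(\ell^t_{f,g})\le B_t$. With $\max\emptyset=0$, the estimator is
$$\hat f\in\arg\min_{f\in\bar{\mathcal F}}\ \max\{t: f\text{ does not pass level }t\}.\tag{2}$$

It uses neither $\pi_b$, nor the mixing time, nor the approximation errors.

## III. ASSUMPTIONS AND MAIN RESULTS

*Assumption 2 (Discounted concentrability):* For every policy $\pi$, possibly randomized and history dependent, the occupancy measure $\nu^\pi=(1-\gamma)\sum_{i\ge0}\gamma^i\,\mathbb P_{\eta,\pi}(x_i\in\cdot)$ satisfies $\nu^\pi\le C\mu$.

Assumption 2 of [1] imposes this bound at each time step for all nonstationary Markov policies. It implies ours, because any policy has the same one-step marginals as some Markov policy.

*Assumption 3 (Finite capacity at one scale):* The learner knows a valid $N$ in Definition 1.

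*Assumption 4 (Mixing):* In the path model, for some $\tau\ge1$ and all $l\ge1$,
$$\beta(l):=\sup_i\mathbb E\,\|P_b^l(s_i,\cdot)-\mu_S\|_{\rm TV}\le2^{-\lfloor l/\tau\rfloor}.$$
In the independent model nothing is assumed, and we set $\tau=0$ and $\beta=0$.

**Theorem 1 (Error bound for trimmed min-max):** Let Assumptions 1–4 hold, and suppose that
$$n\ge2^{16}\,Ck\left[\frac{\min\{C,H\}H^3\log n}{\epsilon^2}+\frac{H\tau\log(n/\delta)}{\epsilon}\right],\tag{3}$$
where $k=8\lceil6\log(nN/\delta)\rceil$. In either data model, with probability at least $1-\delta$,
$$v^*-v^{\pi_{\hat f}}\le267\left(\epsilon+5H\sqrt{C(\epsilon_{\mathcal F}+\epsilon_{\mathcal F,\mathcal G})}\right).\tag{4}$$

**Theorem 2 (Lower bound):** There is an absolute $c>0$ with the following property. Let $\gamma\ge1/2$, $C\ge72$, $\epsilon\le cH$, and let $d\ge1$ be an integer. Take either the independent model or the path model with $\tau\ge H$, and suppose that
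$$n\le c\,Cd\left[\frac{\min\{C,H\}H^3}{\epsilon^2}+\frac{H\tau}{\epsilon}\right].$$
Then there are a class $\mathcal F=\mathcal G$ of $2^d$ functions and a family of finite MDPs satisfying Assumptions 1–4, with $\epsilon_{\mathcal F}=\epsilon_{\mathcal F,\mathcal G}=0$, such that every learner returning a stationary, possibly randomized policy $\hat\pi$ has $\mathbb P(v^*-v^{\hat\pi}>\epsilon)\ge1/9$ on some member. This holds even if $\pi_b$ is known and concentrability is required at each step.

**Proposition 1 (The original estimator pays multiplicatively):** Let $\tau\ge2$ be an integer and $4\tau\le n<\tau/(256\epsilon^2)$. There is a stationary path instance satisfying Assumptions 1–4, with $C=H=2$, $N\le3n+2$ and zero approximation errors, on which the greedy policy of (1) loses more than $\epsilon$ with probability at least $1/16$. The pseudo-dimensions of [1] are at most 3 on this instance.

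Theorem 2 and Proposition 1 are proved in Appendices A and C.

#### 1) DEPENDENCE ON FUNCTION CLASS

Lemma 10 gives $\log N=\tilde O(d)$ in two cases. In the first, $d$ is the sum of the pseudo-dimensions in [1], so Theorem 1 applies whenever the theorem of [1] does. In the second, $d$ bounds the fat-shattering dimensions of $\mathcal F$, $\mathcal G$ and $\{V_f\}$ at scale $\epsilon/(8H)$. This includes Lipschitz balls on a cube, whose pseudo-dimension is infinite.

Suppose these dimensions grow like $r^{-p}$ at scale $r$, and fix $H$. The leading term of (3) is then $\tilde O(C\epsilon^{-2-p})$ for every $p>0$. By comparison, the standard entropy-integral estimate in a local Rademacher bound gives $(C/\epsilon^2)^{\max\{1+p/2,\,p\}}$.

#### 2) DEPENDENCE ON $\epsilon$, $\tau$ AND $H$

Up to logarithms, the bound for one path equals the bound for independent data whenever $\tau\le\min\{C,H\}H^2/\epsilon$. For constant $C$, the leading term has the tabular dependence $H^3$. This is consistent with the $H^4$ lower bound of [6], whose data distribution is not stationary.

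## IV. PROOF OF THEOREM 1

### A. PROOF OUTLINE

We show that a net point near the best function passes every sufficiently large level. We also show that a function which passes has a small residual outside $2k$ blocks. The omitted blocks cost only $O(CHk/M)=O(\epsilon)$, because entering a badly estimated region loses $O(H)$ in total, however long the policy stays there.

Put $\Lambda=3k\log n$. By definition, $4Ck/t_0\le M\le6Ck/t_0$. Since $\epsilon\le H$, (3) gives $n\ge2Mh$. Hence $b\ge h$ and $m\ge n/4$, and there are at most $n$ levels. It also gives $b\ge2^{11}\tau\log(n/\delta)$. Consequently
$$\frac kM\le\frac{t_0}{4C},\qquad 6M\beta(b)\le\delta,\qquad mt_0^2\ge2^{12}C\min\{C,H\}H\Lambda.\tag{5}$$

Call a union of $M-2k$ test blocks a *retained set*.

**Lemma 1 (Trimming):** Given $F$ and at most $k$ exceptional test blocks, there are retained sets $I_-,I_+$ avoiding those blocks such that
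$$\sum_{I_-}F\le\operatorname{Trim}(F)\le\sum_{I_+}F.$$

*Proof:* The $i$th largest nonexceptional block sum is at least the $(i+k)$th largest of all block sums. Summing over $i\le M-2k$ gives $I_+$. Apply this to $-F$ to get $I_-$. ∎

### B. RELATION BETWEEN POLICY LOSS AND TRUNCATED RESIDUALS

For $\kappa:\mathcal B\to[0,1]$ define
$$\Psi(\kappa)=\mathbb E\min\Big\{1,\sum_{i=1}^h\kappa(x_i)\Big\},$$
where $x_1,\dots,x_h$ follow the stationary version of the data model. Along a trajectory $x_0,x_1,\dots$ of the MDP, mark step $i$ with probability $\kappa(x_i)$, using fresh randomness. Let $T$ be the first marked step, with $\gamma^\infty=0$.

**Lemma 2:** Every policy $\pi$ satisfies $\mathbb E_{\eta,\pi}\gamma^T\le2C\Psi(\kappa)$.

*Proof:* Let $\bar P$ be the state-action kernel of $\pi_b$, and let $\phi(x)=\mathbb E_{\pi_b}[\gamma^T|x_0=x]$. Then $\phi=\kappa+(1-\kappa)\gamma\bar P\phi$, so
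$$\psi:=\phi-\gamma\bar P\phi=\kappa(1-\gamma\bar P\phi)\ge0,\qquad \phi=\sum_{i\ge0}\gamma^i\bar P^i\psi.$$
Stationarity gives $H\,\mathbb E_\mu\psi=\mathbb E_\mu\phi$.

Let $\pi'$ follow $\pi$ through step $T$ and $\pi_b$ afterwards. Under $\pi'$,
$$\mathbb E\sum_{i\le T}\gamma^i\psi(x_i)=\mathbb E\big[\gamma^T(1-\gamma\bar P\phi(x_T))\big],\qquad \mathbb E\sum_{i>T}\gamma^i\psi(x_i)=\mathbb E\big[\gamma^{T+1}\bar P\phi(x_T)\big].$$
Adding these and using Assumption 2,
$$\mathbb E_{\eta,\pi}\gamma^T=H\,\mathbb E_{\nu^{\pi'}}\psi\le C\,\mathbb E_\mu\phi.$$

It remains to show $\mathbb E_\mu\phi\le2\Psi(\kappa)$. In the path model, each stationary window of $h$ steps contains a mark with probability at most $\Psi(\kappa)$. Thus $\mathbb E_\mu\phi\le\Psi(\kappa)/(1-\gamma^h)\le2\Psi(\kappa)$.

In the independent model put $\bar\kappa=\mathbb E_\mu\kappa$. Then $\mathbb E_\mu\phi\le\min\{1,h\bar\kappa\}$, while $\Psi(\kappa)\ge1-(1-\bar\kappa)^h\ge\frac12\min\{1,h\bar\kappa\}$. ∎

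**Lemma 3:** If $f\in\mathcal F$ and $|f-\mathcal Tf|\le\alpha+H\kappa$ for a function $\alpha\ge0$, then
$$v^*-v^{\pi_f}\le2H\sup_\pi\mathbb E_{\nu^\pi}\alpha+8CH\Psi(\kappa).$$

*Proof:* Let $(D,\pi)$ be either $(V^*-V_f,\pi^*)$ or $(V_f-V^{\pi_f},\pi_f)$, and put $x=(s,\pi(s))$. In both cases $D(s)\le|f-\mathcal Tf|(x)+\gamma PD(x)$. Since $|D|\le H$,
$$D(s)\le\alpha(x)+2H\kappa(x)+\gamma(1-\kappa(x))PD(x).$$
Iteration gives $\mathbb E_\eta D\le H\,\mathbb E_{\nu^\pi}\alpha+2H\,\mathbb E_{\eta,\pi}\gamma^T$. Add the two cases and apply Lemma 2. ∎

### C. USING CONCENTRATION INEQUALITIES

Set block $M+1$ aside. The other test blocks form two *parity classes*, $\{M+2,M+4,\dots,2M\}$ and $\{M+3,M+5,\dots,2M-1\}$.

**Lemma 4 (Decoupling):** Let $\mathcal J$ be a parity class.

1. At a TV cost of at most $M\beta(b)/2$, the blocks in $\mathcal J$ may be taken i.i.d., stationary and independent of the reference data.
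2. At a TV cost of at most $M\beta(b)$, the blocks in $\{2,4,\dots,M\}\cup\mathcal J$ may be taken i.i.d. and stationary.

*Proof:* Given the first $j$ blocks, the law of block $j+2$ is within expected TV distance $\beta(b)$ of the stationary block law. Couple the listed blocks one at a time and add the errors. ∎

**Lemma 5 (Nets extend to most test blocks):** With probability at least $1-4N^22^{-k_0}-2M\beta(b)$, the following holds for both function classes. Any two members within $t_0$ on the reference data are within $5t_0$ on all but at most $k_0-1$ blocks of each parity class.

*Proof:* We use the classical double-sample argument. Fix a parity class and apply Lemma 4(2). Pair each of its blocks with a different even reference block, and condition on the unordered pairs. The orientations of the pairs are independent fair coins.

Split the function class into $N$ cells of diameter at most $t_0$ on the paired blocks, and choose a representative of each cell. Suppose two functions violate the claim. Their representatives are then within $3t_0$ on every paired reference block, and more than $3t_0$ apart on at least $k_0$ test blocks. For fixed representatives this prescribes at least $k_0$ orientations, so it has probability at most $2^{-k_0}$. Sum over $N^2$ pairs of cells, two function classes and two parity classes. ∎

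Write $\xi_f=\gamma(PV_f(x)-V_f(s'))$, so that
$$f(x)-r-\gamma V_f(s')=(f-\mathcal Tf)(x)+\xi_f.$$
The next lemma controls this noise without using mixing.

**Lemma 6 (Noise):** Condition on the reference data. Fix $f\in\mathcal F$, $w:\mathcal B\to\{-1,0,1\}$, a level $t$ and a retained set $I$. With probability at least $1-4e^{-\Lambda}$,
$$\Big|\sum_Iw\xi_f\Big|\le t\sum_I|w|+\frac{t}{64C}\sum_I|f-\mathcal Tf|+\frac{B_t}4.\tag{6}$$

*Proof:* Let $\sigma^2(x)$ be the variance of $V_f(s')$ given $x$, and put $\rho=|f-\mathcal Tf|\le H$. For fixed $0<\lambda\le1/H$, Lemma 11(1) gives, with probability at least $1-2e^{-\Lambda}$,
$$\Big|\sum_Iw\xi_f\Big|\le\lambda\sum_I|w|\sigma^2+\Lambda/\lambda.\tag{7}$$
If $C\ge H$, take $\lambda=t/H^2$. Then (6) follows from $\sigma^2\le H^2$ and (5).

Suppose $C<H$. We claim that, with probability at least $1-2e^{-\Lambda}$,
$$\sum_I\sigma^2\le8H\Big(m+\sum_I\rho\Big).\tag{8}$$
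Given (8), take $\lambda=t/(512CH)$. Then $8H\lambda=t/(64C)$, and $\Lambda/\lambda\le B_t/8$ by (5). So (7) implies (6).

To prove (8), put $W=H-V_f$. Since $V_f(s)\ge f(x)\ge PV_f(x)-1-\rho(x)$, we have $W(s)-PW(x)\le1+\rho(x)$. Therefore
$$\sigma^2(x)\le P(W^2)(x)-W(s)^2+2H(1+\rho(x)).\tag{9}$$

In the path model, the terms $P(W^2)(x_i)-W(s_i')^2$ are martingale differences bounded by $H^2$, with conditional variances at most $4H^2\sigma^2(x_i)$. Lemma 11(1) with $\lambda=1/(8H^2)$ bounds their sum over $I$ by $\frac12\sum_I\sigma^2+8H^2\Lambda$. The terms $W(s_i')^2-W(s_i)^2$ telescope within blocks, so their sum is at most $MH^2\le mH$. Summing (9) and rearranging,
$$\sum_I\sigma^2\le16H^2\Lambda+6Hm+4H\sum_I\rho.$$

In the independent model, (9) and stationarity give $\mathbb E_\mu\sigma^2\le2H(1+\mathbb E_\mu\rho)$. Lemma 11(2) gives $\sum_I\sigma^2\le2|I|\,\mathbb E_\mu\sigma^2+H^2\Lambda$ and $|I|\,\mathbb E_\mu\rho\le2\sum_I\rho+2H\Lambda$. Hence
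$$\sum_I\sigma^2\le9H^2\Lambda+4Hm+8H\sum_I\rho.$$

Both bounds imply (8), because $8H\Lambda\le m$ by (5). ∎

### D. BOUNDING THE TRIMMED SCORES

Let $t_*$ be the smallest level with $t_*^2>6C(\epsilon_{\mathcal F}+\epsilon_{\mathcal F,\mathcal G})$. If there is none, the right side of (4) exceeds $H$, because the largest level exceeds $1/2$, and the theorem is trivial. Otherwise
$$t_*\le t_0+5\sqrt{C(\epsilon_{\mathcal F}+\epsilon_{\mathcal F,\mathcal G})}.\tag{10}$$

Independently of the data, choose $f^*\in\mathcal F$, and $g_f\in\mathcal G$ for each $f$, so that
$$e^*=f^*-\mathcal Tf^*\quad\text{and}\quad e_f=g_f-\mathcal Tf$$
have squared $L^2(\mu)$ norm at most $t_*^2/(6C)$. Let $\bar f\in\bar{\mathcal F}$ and $\bar g_f\in\bar{\mathcal G}$ be within $t_0$ of $f^*$ and $g_f$ on the reference data. Put $u_f=(|f-g_f|-25t_*)_+$.

**Lemma 7:** With probability at least $1-5Nne^{-k_0}-M\beta(b)$, both statements below hold.

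1. Let $e$ be $e^*$ or $e_f$ with $f\in\bar{\mathcal F}$, and let $t\ge t_*$ be a level. After deleting block $M+1$ and at most $6k_0$ other blocks, the sum of $(|e|-t)_+$ over the test blocks is at most $B_t/4$.
2. For every $f\in\bar{\mathcal F}$ and every retained set $I$,
$$\Psi(u_f/H)\le\frac8m\sum_Iu_f+\frac{12k}M.$$

*Proof:* Apply Lemma 4(1) once to each parity class, and condition on the reference data.

For the first statement, note that $\mathbb E_\mu(|e|-t)_+\le\|e\|_{2,\mu}^2/(4t)\le t/(24C)$. Let $X_j$ be the sum of $(|e|-t)_+$ over block $j$, and put $a=B_t/(24k_0)$. Over a parity class, the variables $\min\{1,X_j/a\}$ have total mean at most $k_0$. By Lemma 11(2), their sum is at most $3k_0$ except with probability $e^{-k_0}$. Across both classes, at most $6k_0$ blocks then have $X_j>a$, and the others sum to at most $6k_0a=B_t/4$.

For the second statement, cut block $j$ into $b/h$ windows of length $h$. Let $U_j$ be the average over these windows of $\min\{1,\sum u_f/H\}$. Then
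$$\mathbb EU_j=\Psi(u_f/H),\qquad 0\le U_j\le\min\Big\{1,\frac2b\sum_{\text{block }j}u_f\Big\}.$$
Apply Lemma 11(2) to the $M/2$ even test blocks. Except with probability $e^{-k_0}$, every retained set $I$ satisfies
$$\frac M4\Psi(u_f/H)-k_0\le\sum_{j>M}U_j\le\frac2b\sum_Iu_f+2k.$$

In total we used at most $2(N+1)n+N\le5Nn$ events. ∎

Let $\mathcal E$ be the event on which the conclusions of Lemmas 5 and 7 hold, and (6) holds for all levels, all retained sets and all pairs
$$(f^*,w^t_{\bar f,g}),\ g\in\bar{\mathcal G},\qquad (f,w^t_{f,\bar g_f}),\ f\in\bar{\mathcal F}.$$
These pairs are determined by the reference data. There are at most $n^{2k}$ retained sets, and $2^{-k_0}\le(\delta/(nN))^4$. So by (5),
$$\mathbb P(\mathcal E^c)\le4N^22^{-k_0}+5Nne^{-k_0}+8Nn^{1-k}+3M\beta(b)\le\frac{17\delta}{n^3}+\frac\delta2\le\delta.\tag{11}$$

**Lemma 8:** On $\mathcal E$, the function $\bar f$ passes every level $t\ge t_*$.

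*Proof:* Declare exceptional block $M+1$, the blocks on which $\bar f$ and $f^*$ are more than $5t_0$ apart, and the blocks deleted in Lemma 7(1) for $e^*$. There are at most $1+2(k_0-1)+6k_0\le k$ of them.

Fix $g\in\bar{\mathcal G}$ and write $w=w^t_{\bar f,g}$. On the other blocks,
$$\ell^t_{\bar f,g}\le w(e^*+\xi_{f^*})+10t|w|-12t|w|\le-t|w|+(|e^*|-t)_++w\xi_{f^*}.$$
Sum over the set $I_+$ of Lemma 1. Using (6) and $|e^*|\le1+(|e^*|-t)_+$,
$$\operatorname{Trim}(\ell^t_{\bar f,g})\le2\sum_{I_+}(|e^*|-t)_++\frac{B_t}{64}+\frac{B_t}4\le B_t.\qquad∎$$

**Lemma 9:** On $\mathcal E$, every $f\in\bar{\mathcal F}$ that passes level $t_*$ satisfies $\Psi(u_f/H)\le27t_*/C$.

*Proof:* Write $t=t_*$ and $w=w^t_{f,\bar g_f}$. Declare exceptional block $M+1$, the blocks on which $g_f$ and $\bar g_f$ are more than $5t_0$ apart, and the blocks deleted for $e_f$. Again there are at most $k$.

Consider a tuple in any other test block. If $w=0$, then $|f-g_f|\le25t$ and $u_f=0$. If $w\ne0$, then $w(f-g_f)=|f-g_f|>15t$. Since $f-\mathcal Tf=f-g_f+e_f$, in both cases
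$$\ell^t_{f,\bar g_f}\ge u_f+t|w|-(|e_f|-t)_++w\xi_f.$$
Also $|f-\mathcal Tf|\le26+u_f+(|e_f|-t)_+$. Summing over the set $I_-$ of Lemma 1 and using (6) and Lemma 7(1),
$$B_t\ge\operatorname{Trim}(\ell^t_{f,\bar g_f})\ge\frac{63}{64}\sum_{I_-}u_f-\frac{B_t}2-\frac{26B_t}{64}-\frac{B_t}4.$$
Thus $\sum_{I_-}u_f\le3B_t$. Lemma 7(2) and (5) now give $\Psi(u_f/H)\le24t/C+3t/C$. ∎

### E. PROOF OF THEOREM 1

Work on $\mathcal E$, which has probability at least $1-\delta$ by (11). By Lemma 8 and (2), $\hat f$ passes level $t_*$. Apply Lemma 3 with $\alpha=25t_*+|e_{\hat f}|$ and $\kappa=u_{\hat f}/H$. Assumption 2 gives $\mathbb E_{\nu^\pi}|e_{\hat f}|\le\sqrt C\|e_{\hat f}\|_{2,\mu}\le t_*/2$. With Lemma 9,
$$v^*-v^{\pi_{\hat f}}\le51Ht_*+216Ht_*=267Ht_*.$$
Substituting (10) proves (4). ∎

## V. DISCUSSION

### A. POLYNOMIAL MIXING

The proof uses Assumption 4 only through $6M\beta(b)\le\delta$. If instead $\beta(l)\le l^{-q}$, the second term of (3) can be replaced by the requirement $n\ge4M(6M/\delta)^{1/q}$. For fixed $C,H,d,\delta$, this is $\tilde O(\epsilon^{-1-1/q})$. It is of lower order whenever $q>1$.

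### B. LIMITATIONS

The guarantee is statistical, and we give no efficient way to compute (2). Unlike (1), the estimator needs upper bounds on $C$ and $N$. As in [1], coverage of deterministic policies requires $\pi_b$ to put atoms on the actions they use. We have not optimized constants or logarithms, and we do not claim optimality for paths with $\tau<H$.

## VI. CONCLUSION

A trimmed min-max estimator learns from one path of an unknown policy, under discounted concentrability and a capacity bound at one scale. The mixing time enters only through an additive $1/\epsilon$ term. Both terms of the bound are necessary for slowly mixing paths. An efficient algorithm with the same guarantee remains to be found.

## APPENDIX A
## PROOF OF THEOREM 2

It suffices to treat the two terms separately and halve $c$. Each construction has a uniformly random sign vector $\theta\in\{\pm1\}^d$ that determines $Q^*=Q_\theta$, while $V^*$ is the same for all instances. Take $\mathcal F=\mathcal G=\{Q_\theta\}$. Then $\mathcal Tf=Q^*$ for all $f\in\mathcal F$, so both approximation errors vanish.

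In each case we find $Z\in[0,1]$ with
$$v^*-v^{\hat\pi}\ge10\epsilon Z,\qquad\mathbb EZ\ge1/5.\tag{12}$$
This gives $\mathbb P(Z>1/10)\ge1/9$, as required. We use the identity $v^*-v^\pi=\mathbb E_\pi\sum_i\gamma^i(V^*(s_i)-Q^*(x_i))$.

### 1) THE MIXING TERM

Let $p=20\epsilon/H$. The states are $o,y_1,\dots,y_d$. State $o$ has one action, with reward 0. At $y_j$ the actions are $\pm1$, the reward is $\mathbf 1\{a=\theta_j\}$, and $\pi_b$ is uniform. Put $\eta(y_j)=p/d$ and $\mu_S(y_j)=2p/(Cd)$, with the remaining mass on $o$. Under every action, the state is redrawn from $\mu_S$ with probability $1/\tau$ and otherwise stays. The path starts from $\mu_S$.

Then $\beta(l)\le(1-1/\tau)^l$. The inequality $\eta\le(C/2)\mu_S$ is preserved by the dynamics, so concentrability holds at each step.

Let $Z=\frac1d\sum_j\hat\pi(-\theta_j|y_j)$. Counting only the initial stay, the loss is at least
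$$\frac{pZ}{1-\gamma(1-1/\tau)}\ge\frac{pHZ}2=10\epsilon Z.$$
The path visits $y_j$ with probability at most $(1+n/\tau)\,2p/(Cd)$. This is at most $1/2$ when $n\le cCH\tau d/\epsilon$ and $c$ is small. Without a visit, the data are independent of $\theta_j$. Hence $\mathbb EZ\ge1/4$.

### 2) THE LEADING TERM

*Construction.* Put
$$C'=\frac C{36},\quad H'=\frac1{1-\gamma^2},\quad q_0=\frac1{16H},\quad q_1=\frac{\min\{1,C'/H\}}{16},\quad G=\frac{15\epsilon}H,\quad\Delta=\frac G{\gamma^2H'}.$$
For small $c$ we have $G\le1/4$ and $\Delta\le90\epsilon/H^2\le q_0/2$.

There are core states $(j,u)\in\{1,\dots,d\}\times\{1,\dots,n_0\}$ with actions $\{-1,0,1\}$, and states $z_+,z_-$ with one action each. The law $\eta$ is uniform on the core. Each core state has a hidden type $\omega\in\{0,1\}$, drawn by an independent fair coin.

At every step the state *resets* to a draw from $\eta$ with probability $1-\gamma$. Without a reset, action $a=\pm1$ at $(j,u)$ jumps to $z_\pm$ with probability $q_\omega\pm a\theta_j\Delta$. In all other cases the state stays. The reward is 1 at $z_+$, is $1/2-G$ for core actions $\pm1$, and is 0 otherwise.

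Substitution in the Bellman equation gives $V^*=H/2$ on the core, $V^*(z_\pm)=(H\pm H')/2$, and
$$Q^*((j,u),a)=H/2-G+a\theta_jG\quad(a=\pm1),\qquad Q^*((j,u),0)=(H-1)/2.$$
These values do not depend on the types.

*Assumptions.* Let $\pi_b$ play each of $\pm1$ with probability $1/(2C')$. The resets give $\beta(l)\le\gamma^l$, so Assumption 4 holds for $\tau\ge H$. The balance equations give
$$\mu_S(j,u)=\frac{c_\omega}{dn_0},\qquad c_\omega=\frac1{1+2\gamma Hq_\omega/C'}\in[8/9,1],\qquad\mu_S(z_\pm)\ge\frac{8\gamma Hq_0}{9C'}\ge\frac1C.$$
By induction on time, any policy puts mass at most $1/(dn_0)$ on each core state. So concentrability holds at each step.

*Loss.* Let
$$Z=\frac1{dn_0}\sum_{(j,u)\text{ of type }0}\hat\pi(a\ne\theta_j\,|\,j,u).$$
Each wrong action has gap at least $2G$. Counting the initial stay at a state of type 0, the loss is at least
$$\frac{2GZ}{1-\gamma^2(1-2q_0)}\ge\frac{2GHZ}3=10\epsilon Z.$$
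Note that $\mathbb EZ$ is the probability that an independent test state from $\eta$ has type 0 and receives a wrong action.

*Information in a path.* Start the path from $\eta$, and call the stretch between two resets a *life*. Give the learner $L=\lceil100n/H\rceil$ complete lives. By Markov's inequality, they determine the path except with probability $1/100$. Choose $n_0$ so large that their starting states and the test state are distinct except with probability $1/100$. At that further cost in TV, each life and the test state may be given a fresh independent type.

Call a core step with action $\pm1$ and no reset a *trial*. From a core state, a trial precedes the next reset with probability $\zeta=\gamma H/(\gamma H+C')$. The likelihood of a life depends on $\theta_j$ only if it has index $j$ and contains a jump. The likelihood ratio then depends only on the number $l$ of the trial that jumps, its action $a$, and the destination $z_\varsigma$. These outcomes have probabilities
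$$\frac{\zeta^l}{2d}\cdot\frac12\sum_{\omega\in\{0,1\}}(1-2q_\omega)^{l-1}(q_\omega+\varsigma a\theta_j\Delta).$$
Flipping $\theta_j$ changes the average over $\omega$ by at most $2\Delta$, and that average is at least $(1-2q_1)^{l-1}q_1/4$. Also $2q_1\le(1-\zeta)/4$ and $\zeta/(1-\zeta)\le H/C'$. The $\chi^2$ divergence for one life is therefore at most
$$\frac{32\Delta^2}{dq_1}\sum_{l\ge1}\frac{\zeta^l}{(1-2q_1)^{l-1}}\le\frac{32\Delta^2}{dq_1}\cdot\frac{4H}{3C'}\le\chi:=\frac{700\Delta^2H^2}{dC'\min\{C',H\}}.$$

*Information in independent data.* Generate each tuple by drawing from $\eta$, running without resets for a geometric time, and recording one transition. As before, for large $n_0$ the types may be taken fresh. The outcomes that depend on $\theta_j$ have probabilities
$$\frac{\gamma}{2C'd}\cdot\frac12\sum_\omega c_\omega(q_\omega+\varsigma a\theta_j\Delta).$$
So one tuple has $\chi^2$ divergence at most $36\Delta^2/(C'dq_1)\le\chi/H$.

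*Conclusion.* In both models, the two laws obtained by flipping $\theta_j$ have Kullback–Leibler divergence at most $L\chi$. This is at most $1/50$ when $n\le cCd\min\{C,H\}H^3/\epsilon^2$, $\epsilon\le cH$ and $c$ is small. By Pinsker's inequality, the test action is wrong with probability at least $0.45$. The fresh test type is independent of this event. Hence $\mathbb EZ\ge0.225-0.02>1/5$, which proves (12). ∎

## APPENDIX B
## CAPACITY OF FUNCTION CLASSES AND CONCENTRATION RESULTS

The fat-shattering dimension at scale $r$ is the largest number of points, with a threshold at each, on which the class realizes every above/below pattern with margin $r$.

For $y=r+\gamma V_f(s')$, Assumption 3 of [1] bounds, among others, the pseudo-dimensions $d_X$ and $d_Y$ of the classes
$$X_{g,f}=(g(x)-y)^2-(g^*_f(x)-y)^2\quad(f,g\in\mathcal F),$$
$$Y_{g,f}=(g(x)-y)^2-(\mathcal Tf(x)-y)^2\quad(f\in\mathcal F,\ g\in\mathcal G).$$
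Here $r$ is a free reward argument, and $g_f^*$ is a best approximation of $\mathcal Tf$ in $\mathcal G$.

**Lemma 10:**

1. One may take $N=(7nH^4/\epsilon^2)^{3d_X+d_Y}$.
2. If $\mathcal F$, $\mathcal G$ and $\{V_f\}$ have fat-shattering dimension at most $d$ at scale $\epsilon/(8H)$, where $d\ge1$, one may take $\log N=O(d\log^2(2nH^2/\epsilon))$. If $|\Gamma(s)|\le A$ for all $s$, the condition on $\{V_f\}$ can be dropped, with $nA$ in place of $n$.

*Proof:* (1) For $r\in\{0,1\}$, both classes take values in $[-H^2,H^2]$. Round their values up to multiples of $t_0^2$. By Sauer's lemma, a class of pseudo-dimension $d_0$ has at most $(7nH^2/t_0^2)^{d_0}$ rounded patterns on $2n$ points.

Fix $f_0\in\mathcal F$. We have
$$Y_{g,f_0}(x,0,s')-Y_{g,f_0}(x,1,s')=2(g-\mathcal Tf_0)(x).$$
So one pattern of $Y$ determines $g$ to within $t_0$ on the $n$ transitions. In the same way, one pattern of $X$ determines a member of $\mathcal F$.

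If $\mathcal F$ has sup-norm diameter at most $t_0$, one cell suffices for it. Otherwise fix $f_1,f_2,x_0$ with $|f_1(x_0)-f_2(x_0)|>t_0$. Then
$$(X_{f_1,f}-X_{f_2,f})(x_0,0,s')=(f_1-f_2)(x_0)\big[(f_1+f_2)(x_0)-2\gamma V_f(s')\big].$$
So two more patterns of $X$ determine $\gamma V_f$ to within $t_0$.

(2) We use the following result of [21]. A $[0,H]$-valued class with fat-shattering dimension at most $d$ at scale $r/4$, where $r\le H$, has on any $n$ points a sup-norm $r$-cover of log-size $O(d\log^2(2nH/r))$. Apply it with $r=t_0/2$ and intersect the cells for $\mathcal F$ and $\{V_f\}$. With at most $A$ actions, covering $\mathcal F$ at all feasible actions of the next states also covers $\{V_f\}$. ∎

**Lemma 11 (Freedman and Chernoff bounds):** For $z>0$, each inequality below holds with probability at least $1-e^{-z}$.

1. For martingale differences $|X_i|\le a$ with conditional variances $v_i$, and fixed $0<\lambda\le1/a$: $\sum X_i\le\lambda\sum v_i+z/\lambda$.
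2. For independent $X_i\in[0,1]$ with total mean $S$: $\sum X_i\le2S+z$, and $\sum X_i\ge S/2-z$.

*Proof:* Apply Markov's inequality to the exponential moments. For (1), use $e^u\le1+u+u^2$ on $[-1,1]$. For (2), use $e^u\le1+2u$ and $e^{-u}\le1-u/2$ on $[0,1]$. ∎

## APPENDIX C
## PROOF OF PROPOSITION 1

The example uses the familiar fact that a class of small VC dimension can fit every branch of a deep binary tree [22].

Let $\gamma=1/2$. The states are $o$ and all $\pm1$ strings of length at most $\tau-1$. There are two actions, 0 and 1, which do not affect transitions, and $\pi_b$ is uniform. State $o$ moves to the empty string with probability $1/n$ and otherwise stays. A string shorter than $\tau-1$ appends a fair sign, and a string of length $\tau-1$ moves to $o$.

Take $\eta=\mu_S$, so that $C=2$. We have $\mu_S(o)=1/(1+\tau/n)\ge4/5$. From any state, the chain is at $o$ after $\tau$ steps with probability at least $3/4$, which gives Assumption 4.

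Let $\sigma(s)$ be the last sign of $s$, with $\sigma=0$ at $o$ and at the empty string. Set $R(s,1)=1/2+\sigma(s)/4$, $R(o,0)=1/2-\epsilon$, and $R(s,0)=0$ on strings. Then $V^*=1+\sigma/4$ and $Q^*=R+1/2$.

For each string $\phi$ of length $\tau-1$, obtain $f_\phi$ from $Q^*$ by two changes. Exchange the two values at $o$, and add $\phi_{|v|+1}/8$ at $(v,0)$ for each proper prefix $v$ of $\phi$. Let $\mathcal F=\mathcal G$ consist of $Q^*$ and all $f_\phi$.

Every member has $V_f=V^*$. So the approximation errors vanish, and (1) reduces to least squares with targets $Q^*(x_i)+\sigma(s_i')/8$.

As $\phi$ increases lexicographically, the value of $f_\phi$ at any point changes at most three times. The class therefore has at most $3l+2$ patterns on $l$ points. The same holds for the three loss classes of [1], since $V_f$ and $\mathcal Tf$ do not depend on $f$. This gives $N\le3n+2$ and pseudo-dimensions at most 3.

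Consider the event that the path starts at $o$, leaves it exactly once, does so within the first $n/2$ steps, and plays action 0 on at least half of the $\tau-1$ proper prefixes it visits. Its probability is at least
$$\frac45\cdot\frac{\lfloor n/2\rfloor}{n}\Big(1-\frac1n\Big)^{n-1}\cdot\frac12>\frac1{16}.$$
On this event let $\phi$ be the string reached. Compared with $Q^*$, the function $f_\phi$ lowers the total squared error by at least $(\tau-1)/128\ge\tau/256$ on strings. It raises the error by at most $n\epsilon^2<\tau/256$ at $o$. Hence (1) does not select $Q^*$. Every other member plays the wrong action at $o$ and loses $2\epsilon\mu_S(o)>\epsilon$. ∎
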